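# Exact Bilinear Binding Needs Superlinear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binding operation combines two vectors of $\mathbb R^m$ bilinearly into one vector of $\mathbb R^k$, from which either input can be retrieved using the other as a key. The tensor product preserves similarities exactly but needs $k=m^2$, while the usual compressed bindings have $k=O(m)$ and are noisy. Whether exactness is possible in linear dimension is the asymptotic form of a problem posed by Hurwitz in 1898. Over the reals, only linear lower bounds were known. We show that every exact binding has $k\gtrsim m^{7/6}/(\log m)^{1/6}$. We also show that the smallest achievable retrieval noise decays only polynomially in the expansion $k/m$, for expansions up to a fixed power of $m$. As a consequence, exact binding along a complete binary tree with $n$ leaves requires dimension $m^{n^{\Omega(1)}}$. The proofs test tensor powers of the binding on tensor trains built from its own slices.

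## 1 Introduction

Many learning systems store a pair of vectors, such as a key and a value, in a single vector. This operation, called *binding*, underlies tensor product representations [21] and vector symbolic architectures [4, 19]. It also appears as the basic step of sketches for polynomial kernels [1, 17]. A binding should be bilinear, so that it distributes over superpositions. It should also preserve similarity: binding two values to the same unit key should leave their inner product unchanged. Equivalently, correlating the bound vector with the key should return the value.

The tensor product has both properties, but it squares the dimension at every use. Circular convolution and the entrywise product keep the dimension fixed, but for general real keys they preserve similarity only approximately. This trade-off between exactness and memory still drives the design of such representations [16]. Is it necessary? Could a better bilinear map, designed or learned, be exact with $100m$ or $m\log m$ outputs?

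We prove that it cannot. An exact binding is the same thing as an identity
$$(x_1^2+\dots+x_m^2)(y_1^2+\dots+y_m^2)=f_1^2+\dots+f_k^2 \tag{1}$$
with real bilinear forms $f_l(x,y)$. Finding the least such $k$ is Hurwitz's problem [10].

Our argument compares two estimates for the norm of the $n$th tensor power of the binding. Exactness forces a sign cancellation in every odd power, so the squared norm is at most about $m^{n/2}$ for logarithmic $n$. If $k$ is close to $m$, however, the slices of the binding can be chained into tensor trains on which the squared norm is close to $m^n$.

**Summary of contributions.** We prove $k\gtrsim m^{7/6}/(\log m)^{1/6}$ for every exact binding. To our knowledge this is the first superlinear lower bound for (1) over the reals. The exponent improves to $6/5$ when the variance is spread evenly over the output directions. We then prove a lower bound on the retrieval noise of an arbitrary bilinear map. Finally, we derive lower bounds for nested bindings and for linear sketches of rank-one matrices.

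**Related work.** Clarkson, Ubaru and Yang [3] analyse the capacity of vector symbolic architectures through random sketches. Hiratani and Sompolinsky [6] study which quadratic bindings minimise retrieval error. They relate this question to the Hurwitz matrix equations and obtain a binding based on the octonions.

Identity (1) with $k=m$ exists only for $m\in\{1,2,4,8\}$ [10], and the Hurwitz–Radon construction gives $k=O(m^2/\log m)$; see [20]. Topological methods give $k\ge(2-o(1))m$ [11, 13]. Hrubeš, Wigderson and Yehudayoff proved $k\gtrsim m^{6/5}$ for *integer* coefficients [9]. They also showed that a lower bound $m^{1+\Omega(1)}$ for *complex* coefficients would imply exponential lower bounds for the noncommutative permanent [8]. Hrubeš [7] constructed complex identities with $k=O(m^{1.62})$.

Several of our tools come from elsewhere. The third moment of a partial transpose is Kempe's invariant [12]. The behaviour of injective norms under tensor powers is a central topic in quantum information [5, 22]. Lemma 7 is an elementary instance of testing a tensor on matrices in the operator Hilbert space norm [18]. The contraction order in Lemma 8 follows an idea of Mingo and Speicher [14].

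## 2 Preliminaries

### 2.1 Notations

All vectors, matrices and tensors are real. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Positive semidefinite (PSD) matrices are symmetric, and $\preceq$ is the PSD order. We write $a\gtrsim b$ if $a\ge cb$ for an absolute constant $c>0$. Logarithms are natural.

If $x$ is uniform on the unit sphere of $\mathbb R^m$ and $Q$ is symmetric, then
$$\mathbb E\,(x^{\mathsf T}Qx)^2=\frac{2\|Q\|_F^2+(\operatorname{tr}Q)^2}{m(m+2)}. \tag{2}$$

### 2.2 Tensors

A bilinear map $f:\mathbb R^m\times\mathbb R^m\to\mathbb R^k$ is given by a tensor $T$ through $f(x,y)_l=\sum_{i,j}T_{ijl}x_iy_j$. The *slices* of $T$ are the matrices $A_i\in\mathbb R^{k\times m}$, $B_j\in\mathbb R^{m\times k}$ and $C_l\in\mathbb R^{m\times m}$ with
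$$(A_i)_{lj}=(B_j)_{il}=(C_l)_{ji}=T_{ijl}.$$
The Gram matrices of its three matricizations are
$$G_1=\sum_jB_jB_j^{\mathsf T}=\sum_lC_l^{\mathsf T}C_l,\qquad G_2=\sum_iA_i^{\mathsf T}A_i=\sum_lC_lC_l^{\mathsf T},\qquad G_3=\sum_iA_iA_i^{\mathsf T}=\sum_jB_j^{\mathsf T}B_j.$$

For any family $(A_i)$ of matrices of one shape and any word $\mathbf i=(i_1,\dots,i_n)$, we write
$$A_{\mathbf i}=\cdots A_{i_4}^{\mathsf T}A_{i_3}A_{i_2}^{\mathsf T}A_{i_1}$$
for the product in which every second factor is transposed. As a function of $\mathbf i$, each entry of $A_{\mathbf i}$ is a tensor train [15].

### 2.3 The Partial Transpose

Let $\rho$ be the $m^2\times m^2$ PSD matrix
$$\rho_{(i,j),(p,q)}=\sum_lT_{ijl}T_{pql}.$$
It satisfies $\|f(x,y)\|^2=(x\otimes y)^{\mathsf T}\rho\,(x\otimes y)$ and has the same nonzero eigenvalues as $G_3$. In particular, its rank is at most $k$. The Cauchy–Schwarz inequality gives
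$$(\operatorname{tr}\rho)^2\le k\operatorname{tr}\rho^2,\qquad(\operatorname{tr}\rho^2)^2\le\operatorname{tr}\rho\,\operatorname{tr}\rho^3. \tag{3}$$

The *partial transpose* of $\rho$ is the symmetric matrix $\rho^\Gamma_{(i,j),(p,q)}=\rho_{(i,q),(p,j)}$. It satisfies
$$\|\rho^\Gamma\|_F=\|\rho\|_F,\qquad\|\rho^\Gamma\|\le\|G_1\|. \tag{4}$$
The equality holds because the entries are only permuted. For the inequality, take $P,Q\in\mathbb R^{m\times m}$, viewed as vectors. Then
$$\langle P,\rho^\Gamma Q\rangle=\sum_{j,q,l}\Big(\sum_iP_{ij}T_{iql}\Big)\Big(\sum_pQ_{pq}T_{pjl}\Big)\le\|G_1\|\,\|P\|_F\|Q\|_F.$$

## 3 Exact and Noisy Bindings

**Definition 1.** A *binding* is a bilinear map $f:\mathbb R^m\times\mathbb R^m\to\mathbb R^k$. It is *exact* if $\|f(x,y)\|=\|x\|\,\|y\|$ for all $x,y$.

Put $A(x)=\sum_ix_iA_i$ and $B(y)=\sum_jy_jB_j$, so that $f(x,y)=A(x)y=B(y)^{\mathsf T}x$. Retrieval by correlation returns
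$$\hat y=A(x)^{\mathsf T}f(x,y),\qquad\hat x=B(y)f(x,y).$$

**Definition 2.** The *noise* of a binding is $\varepsilon(f)=\mathbb E\|\hat y-y\|^2+\mathbb E\|\hat x-x\|^2$, where $x$ and $y$ are independent uniform unit vectors.

By polarization in $y$, a binding is exact if and only if $A(x)^{\mathsf T}A(x)=\|x\|^2I$ for all $x$. Exactness, preservation of similarity and zero noise are therefore equivalent. Polarizing in $x$ as well gives $A_i^{\mathsf T}A_p+A_p^{\mathsf T}A_i=2\delta_{ip}I$. Hence an exact binding satisfies
$$\rho+\rho^\Gamma=2I,\qquad G_1=G_2=mI,\qquad\operatorname{tr}\rho=m^2,\qquad\|\rho\|\le m. \tag{5}$$
For the last bound, let $z$ be a unit vector. The $m\times m$ matrix $\sum_lz_lC_l$ has operator norm at most $1$, so $z^{\mathsf T}G_3z=\|\sum_lz_lC_l\|_F^2\le m$.

For a general binding, let $E=(\rho+\rho^\Gamma)/2-I$. For unit $x$, the $(j,q)$ entry of $A(x)^{\mathsf T}A(x)-I$ is $x^{\mathsf T}E^{jq}x$, where $E^{jq}_{ip}=E_{(i,j),(p,q)}$. The matrix $E^{jq}$ is symmetric and has trace $(G_2-mI)_{jq}$. Applying (2), and treating $\hat x$ in the same way, gives
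$$\varepsilon(f)=\frac{4\|E\|_F^2+\|G_1-mI\|_F^2+\|G_2-mI\|_F^2}{m^2(m+2)}. \tag{6}$$

## 4 Main Results

Our first theorem rules out exact binding in near-linear dimension.

**Theorem 1.** *For $m\ge2$, every exact binding satisfies*
$$k\gtrsim\frac{m^{7/6}}{(\log m)^{1/6}}.$$
*If in addition $\|G_3\|\le\kappa m^2/k$ for some $\kappa\ge1$, then $k\gtrsim m^{6/5}/(\kappa\log m)^{1/5}$.*

The covariance of $f(x,y)$ on random unit inputs is $G_3/m^2$. The extra hypothesis thus says that no output direction carries more than $\kappa$ times the average variance.

The second theorem shows that the obstruction persists when some noise is allowed. It assumes nothing beyond bilinearity.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all $k\ge m\ge2$.*

- *Every binding satisfies $\varepsilon(f)\ge c\,(m/k)^{24}-2/m$.*
- *Some binding satisfies $\varepsilon(f)\le16\,m/k$.*

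For $k/m$ up to a constant multiple of $m^{1/24}$, the optimal noise therefore lies between two fixed powers of $m/k$, up to constants. In particular, no bounded expansion makes the noise vanish as $m\to\infty$.

**Corollary 3 (nested binding).** *There is a constant $m_0$ with the following property. Take a complete binary tree whose $n$ leaves carry vectors of dimension $m\ge m_0$. Suppose that each internal node applies a bilinear map satisfying $\|f(x,y)\|=\|x\|\|y\|$ for all $x,y$ to the vectors of its children. Then the root has dimension at least $m^{n^{1/5}}$.*

**Corollary 4 (sketches of rank-one matrices).** *Let $S:\mathbb R^{m^2}\to\mathbb R^k$ be linear, with $\big|\|S(x\otimes y)\|^2-1\big|\le\delta<1$ for all unit $x,y$. Then $k\gtrsim m\cdot\min\{\delta^{-1/12},m^{1/24}\}$.*

### 4.1 Comparison to related work

The topological bounds [11, 13] are linear in $m$. No argument that uses only the nonvanishing of $f(x,y)$ for $x,y\ne0$ can do better, because polynomial multiplication has this property with $k=2m-1$.

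The bound of [9] is combinatorial. With integer coefficients, each $f(e_i,e_j)$ is a signed coordinate vector, so the identity becomes a signed colouring of a grid. Real bindings need not have this structure. Theorem 1 covers all of them, and it reaches the exponent of [9] when $\kappa=O(1)$.

The recursive sketch of [1] has the tree shape of Corollary 3. It approximately preserves the norm of any fixed input, with high probability, in dimension polynomial in $n$. Corollary 3 shows that making every node exact costs exponentially more.

For each fixed $\delta$, a Gaussian map with $O(m)$ rows satisfies the hypothesis of Corollary 4 with high probability [2]. The corollary shows that the hidden constant must grow polynomially in $1/\delta$ for every linear map.

Our results concern arbitrary real keys and retrieval by correlation. Restricted keys, such as sign vectors for the entrywise product, can be unbound exactly with $k=m$. If an arbitrary bilinear decoder is allowed, exact retrieval becomes equivalent to (1) over $\mathbb C$, up to a factor of two in $k$. Our proofs use the positivity of $\rho$, so they do not cover that case and do not yield the circuit lower bound of [8].

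## 5 Proofs

Both theorems use the following identity. Write $K=\operatorname{tr}\big((\rho^\Gamma)^3\big)$ and
$$\Theta=\sum_{i,j,l}T_{ijl}\,A_i\otimes B_j\otimes C_l. \tag{7}$$

**Lemma 5.** *Define vectors $u,v$ by $u_{(q,r,p)}=v_{(r,p,q)}=T_{pqr}$. Then $v^{\mathsf T}\Theta u=K$.*

*Proof.* By the definition of the slices,
$$v^{\mathsf T}\Theta u=\sum T_{ijl}\;T_{iqr'}\,T_{p'jr}\,T_{pq'l}\;T_{pqr}\,T_{p'q'r'},$$
where the sum is over all nine indices. Summing over $l$, $r$ and $r'$ leaves
$$\sum\rho_{(i,j),(p,q')}\,\rho_{(p,q),(p',j)}\,\rho_{(p',q'),(i,q)}=\sum\rho^\Gamma_{(i,q'),(p,j)}\,\rho^\Gamma_{(p,j),(p',q)}\,\rho^\Gamma_{(p',q),(i,q')}=K.\qquad\blacksquare$$

We also use the tensor power $f^{\otimes n}:\mathbb R^{m^n}\times\mathbb R^{m^n}\to\mathbb R^{k^n}$, whose coefficients are $T_{\mathbf{ijl}}=\prod_sT_{i_sj_sl_s}$. For $m^n\times m^n$ matrices $\alpha$ and $\beta$, the pairing $\langle\rho^{\otimes n},\alpha\otimes\beta\rangle$ matches $\alpha$ with the $n$ first arguments and $\beta$ with the $n$ second arguments. Transposing all the second arguments at once transposes $\beta$. Therefore
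$$\langle\rho^{\otimes n},\alpha\otimes\beta\rangle=\langle(\rho^\Gamma)^{\otimes n},\alpha\otimes\beta\rangle\qquad\text{whenever }\beta\text{ is symmetric.} \tag{8}$$

### 5.1 Proof of Theorem 1

Let $h_n$ be the maximum of $\langle\rho^{\otimes n},\alpha\otimes\beta\rangle$ over PSD matrices $\alpha,\beta$ of trace one, and let $h_0=1$. In particular,
$$\|f^{\otimes n}(a,b)\|^2\le h_n\|a\|^2\|b\|^2.$$

**Upper bound on tensor powers.** The trivial bound is $h_n\le\|\rho\|^n$. Exactness roughly halves the exponent.

**Lemma 6.** *Let $f$ be exact, let $N\ge1$ and $\lambda\ge\max\{\|\rho\|,N\}$, and put $\Lambda=4N\lambda$. Then $h_n\le\Lambda^{\lfloor n/2\rfloor}$ for all $n\le N$.*

*Proof.* We use induction on $n$. Exactness gives $h_1=1$.

Fix PSD matrices $\alpha,\beta$ of trace one. For $S\subseteq\{1,\dots,n\}$, let $D(S)$ be the pairing of $\alpha\otimes\beta$ with the tensor product that has $\rho$ in the positions of $S$ and $I$ elsewhere. Partial traces of $\alpha$ and $\beta$ are PSD with trace one, so $0\le D(S)\le h_{|S|}$.

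Suppose that $n=2t\ge2$. Since $\rho^{\otimes n}\preceq\lambda I\otimes\rho^{\otimes(n-1)}$,
$$h_{2t}\le\lambda h_{2t-1}\le\lambda\Lambda^{t-1}\le\Lambda^t. \tag{9}$$

Suppose that $n=2t+1\ge3$. By (8) and $\rho^\Gamma=2I-\rho$,
$$D(\{1,\dots,n\})=\sum_S(-1)^{|S|}\,2^{n-|S|}D(S).$$
Because $n$ is odd, the full set appears on the right with coefficient $-1$. Move this term to the left, discard the other negative terms, and divide by two. We obtain
$$h_n\le\sum_{s=0}^{t}\binom n{2s+1}4^s\,h_{2t-2s}.$$
The term $s=t$ equals $4^t$. For the other terms, use the middle bound of (9) together with $4N^2\le\Lambda$:
$$h_n\le4^t+\Lambda^t\,\frac{N\lambda}{\Lambda}\sum_{s\ge0}\frac{(4N^2/\Lambda)^s}{(2s+1)!}\le4^t+\frac{\sinh1}{4}\Lambda^t\le\Lambda^t.$$
The last step holds because $\Lambda\ge36$ and $t\ge1$. $\blacksquare$

**Lower bound from tensor trains.** For a family $A'=(A'_i)$ of matrices of one shape, let $d(A')$ be their number of columns and let
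$$\nu(A')=\Big\|\sum_iA_i'^{\mathsf T}A'_i\Big\|^{1/2}\,\Big\|\sum_iA'_iA_i'^{\mathsf T}\Big\|^{1/2}.$$

**Lemma 7.** *Let $A',B',C'$ be any three such families, and let $\Theta'=\sum_{i,j,l}T_{ijl}\,A'_i\otimes B'_j\otimes C'_l$. For every even $n$,*
$$\|\Theta'\|^{2n}\le h_n\;d(A')\,d(B')\,d(C')\;\big(\nu(A')\,\nu(B')\,\nu(C')\big)^n.$$

*Proof.* Expanding the product gives
$$(\Theta'^{\mathsf T}\Theta')^{n/2}=\sum_{\mathbf i,\mathbf j,\mathbf l}T_{\mathbf{ijl}}\,A'_{\mathbf i}\otimes B'_{\mathbf j}\otimes C'_{\mathbf l}.$$
Each entry of this matrix has the form $\langle f^{\otimes n}(a,b),c\rangle$. Here $a$ lists one fixed entry of $A'_{\mathbf i}$ as $\mathbf i$ varies, and $b$ and $c$ are defined likewise. The square of the entry is at most $h_n\|a\|^2\|b\|^2\|c\|^2$. Summing over all entries,
$$\|\Theta'\|^{2n}\le\|(\Theta'^{\mathsf T}\Theta')^{n/2}\|_F^2\le h_n\sum_{\mathbf i}\|A'_{\mathbf i}\|_F^2\,\sum_{\mathbf j}\|B'_{\mathbf j}\|_F^2\,\sum_{\mathbf l}\|C'_{\mathbf l}\|_F^2.$$

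For every matrix $X$ we have $\sum_i\|A'_iX\|_F^2\le\|\sum_iA_i'^{\mathsf T}A'_i\|\,\|X\|_F^2$, and similarly for the transposed family. Removing the factors of $A'_{\mathbf i}$ one at a time from the left gives $\sum_{\mathbf i}\|A'_{\mathbf i}\|_F^2\le d(A')\nu(A')^n$. The same holds for $B'$ and $C'$. $\blacksquare$

**Combining the bounds.** An exact binding has $k\ge m$. After adjusting the constant, we may therefore assume that $m$ is large and that $k\le m^2/12$. Put
$$L=\frac{\operatorname{tr}\rho^2}{m^2}.$$
By (3), $L\ge m^2/k\ge12$ and $\operatorname{tr}\rho^3\ge m^2L^2$. By (5),
$$-K=\operatorname{tr}(\rho-2I)^3=\operatorname{tr}\rho^3-6m^2L+4m^2\ge\tfrac12m^2L^2. \tag{10}$$

We rescale the slices to damp the large eigenvalues of $G_3$. Let $W=(I+G_3/L)^{1/2}$ and set
$$A'_i=W^{-1}A_i,\qquad B'_j=B_jW^{-1},\qquad C'_l=C_l.$$
Since $W^{-2}\preceq I$ and $W^{-1}G_3W^{-1}\preceq LI$, we have
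$$\nu(A')\le\sqrt{mL},\qquad\nu(B')\le\sqrt{mL},\qquad\nu(C')=m.$$

Let $u'$ and $v'$ be obtained from $u$ and $v$ by applying $W$ to the index $r$. The factors $W$ and $W^{-1}$ cancel, so Lemma 5 gives $v'^{\mathsf T}\Theta'u'=K$. Moreover,
$$\|u'\|^2=\|v'\|^2=\operatorname{tr}(W^2G_3)=2m^2.$$
With (10), this shows that $\|\Theta'\|\ge L^2/4$.

Let $N$ be the least even integer with $N\ge\log m$, and let $\lambda=\max\{\|\rho\|,N\}$. We have $d(A')d(B')d(C')=m^2k\le e^{4N}$. Apply Lemmas 6 and 7 with $n=N$ and take $N$th roots:
$$\frac{L^4}{16}\le\|\Theta'\|^2\le e^4\sqrt{4N\lambda}\;m^2L.$$
Thus $L^3\le32e^4m^2\sqrt{N\lambda}$, and
$$k\ge\frac{m^2}{L}\gtrsim\frac{m^{4/3}}{(\lambda\log m)^{1/6}}. \tag{11}$$

By (5), $\lambda\le m$, which proves the first claim. For the second claim, if $\lambda=N$ then (11) is already stronger than required. Otherwise $\lambda\le\kappa m^2/k$, and (11) gives $k^{5/6}\gtrsim m/(\kappa\log m)^{1/6}$. $\blacksquare$

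### 5.2 Proof of Theorem 2

Small noise controls $\rho+\rho^\Gamma$ only in Frobenius norm, so Lemma 6 no longer applies. We instead use three copies of the binding and bound the error in the cancellation directly. This gives an inequality that does not involve the dimensions.

**Lemma 8.** *Let $T\ne0$ satisfy $G_1,G_2,G_3\preceq I$. Put*
$$M=\operatorname{tr}\rho,\qquad\gamma=\frac{\operatorname{tr}\rho^2}{M},\qquad\eta=\frac{\|\rho+\rho^\Gamma\|_F}{\sqrt M}.$$
*Then $\eta\ge\gamma^{12}/96$.*

*Proof.* Write $\sigma=\rho^\Gamma$ and $F=\rho+\sigma$. Note that $M=\|T\|_F^2$ and $\gamma\le1$.

*Step 1: the third moment.* By (4), both $\rho$ and $\sigma$ have operator norm at most $1$ and Frobenius norm at most $\sqrt M$. The identity
$$\sigma^3+\rho^3=F\sigma^2-\rho F\sigma+\rho^2F$$
gives $|K+\operatorname{tr}\rho^3|\le3\eta M$. By (3),
$$-K/M\ge\gamma^2-3\eta. \tag{12}$$

*Step 2: a large value on three copies.* For words of length three, define the PSD matrices
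$$\alpha_{\mathbf i\mathbf i'}=\langle A_{\mathbf i},A_{\mathbf i'}\rangle,\qquad\beta_{\mathbf j\mathbf j'}=\langle B_{\mathbf j},B_{\mathbf j'}\rangle.$$
Let $H_{\mathbf l}=\sum_{\mathbf i,\mathbf j}T_{\mathbf{ijl}}\,A_{\mathbf i}\otimes B_{\mathbf j}$. With $\Theta$ as in (7),
$$D:=\langle\rho^{\otimes3},\alpha\otimes\beta\rangle=\sum_{\mathbf l}\|H_{\mathbf l}\|_F^2,\qquad\Theta\Theta^{\mathsf T}\Theta=\sum_{\mathbf l}H_{\mathbf l}\otimes C_{\mathbf l}.$$

Reshape $u$ into the matrix $U$ with row index $(q,r)$ and column index $p$. Then $U^{\mathsf T}U=G_1\preceq I$. Summing over $l_1$, $l_2$ and $l_3$ in turn shows that $\sum_{\mathbf l}C_{\mathbf l}U^{\mathsf T}UC_{\mathbf l}^{\mathsf T}\preceq I$. The block column with blocks $UC_{\mathbf l}^{\mathsf T}$ therefore has norm at most $1$, and
$$\|\Theta\Theta^{\mathsf T}\Theta u\|^2=\Big\|\sum_{\mathbf l}H_{\mathbf l}\,UC_{\mathbf l}^{\mathsf T}\Big\|_F^2\le D.$$

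We have $\|u\|^2=\|v\|^2=M$, so Lemma 5 gives $\|\Theta u\|^2\ge K^2/M$. By Jensen's inequality,
$$D\ge u^{\mathsf T}(\Theta^{\mathsf T}\Theta)^3u\ge M\Big(\frac{\|\Theta u\|^2}{M}\Big)^3\ge M\Big(\frac KM\Big)^6. \tag{13}$$

*Step 3: cancellation.* By (8),
$$2D=\langle\rho^{\otimes3}+\sigma^{\otimes3},\alpha\otimes\beta\rangle=\langle F\otimes\sigma\otimes\sigma-\rho\otimes F\otimes\sigma+\rho\otimes\rho\otimes F,\ \alpha\otimes\beta\rangle.$$
We claim that each of the three terms is at most $\sqrt M\|F\|_F$ in absolute value. Each term is a contraction of $F$ with sixteen copies of $T$, arranged as follows.

- The matrix $\alpha$ is a ring of six copies, each with its first index free.
- The matrix $\beta$ is a ring of six copies, each with its second index free.
- Each of the two factors $\rho$ or $\sigma$ consists of two copies sharing their third index. Each of these four *middle* copies is attached to one copy in each ring.
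- The tensor $F$ is attached to the two remaining copies in each ring.

Contracting any tensor with a new copy of $T$ along one or two indices does not increase its Frobenius norm. Indeed, this applies a matricization of $T$ or its transpose, and these have norm at most $1$. It thus suffices to order the sixteen copies so that each copy after the first shares one or two indices with the earlier ones.

First go around the ring of $\alpha$. Each copy after the first is attached to its predecessor, and its free index is not yet contracted.

Next add the four middle copies. Each is attached to the ring of $\alpha$, and its index towards $\beta$ is not yet contracted.

Finally, choose two adjacent copies in the ring of $\beta$, one attached to a middle copy and the other to $F$. Go around the ring, starting at the former and ending at the latter. The first copy shares exactly one index with the earlier copies. Each later copy is attached to its predecessor, and keeps an uncontracted index towards its successor or, at the end, towards $F$.

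The very first copy has norm $\sqrt M$, so the resulting tensor with four indices has norm at most $\sqrt M$. Pairing it with $F$ proves the claim. Hence
$$2D\le3\eta M. \tag{14}$$

If $\eta>\gamma^2/6$, the lemma holds because $\gamma\le1$. Otherwise (12), (13) and (14) give $3\eta/2\ge(\gamma^2/2)^6$, that is, $\eta\ge\gamma^{12}/96$. $\blacksquare$

**Lower bound on the noise.** We remove the large singular values of the three matricizations and then apply Lemma 8. Put $\theta=\varepsilon(f)+2/m$. We may assume that $\theta\le1/100$, since otherwise the claim holds for any $c\le1/100$.

Let $F=\rho+\rho^\Gamma=2I+2E$. By (6),
$$\|F\|_F^2\le4\theta m^3,\qquad\|G_1-mI\|_F^2+\|G_2-mI\|_F^2\le2\theta m^3.$$
In particular, $\|T\|_F^2=\operatorname{tr}G_1\ge(1-\sqrt{2\theta})m^2$.

For $s=1,2$, let $P_s$ project onto the eigenspaces of $G_s$ with eigenvalue at most $2m$. Apply $P_1$ and $P_2$ to the first two indices of $T$, and call the result $T'$. An eigenvalue $g>2m$ satisfies $g\le2(g-m)^2/m$, so
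$$\|T'\|_F^2\ge\|T\|_F^2-4\theta m^2.$$
Marking the matrices of $T'$ by primes, we have $G'_1,G'_2\preceq2mI$ and $F'=(P_1\otimes P_2)F(P_1\otimes P_2)$. In particular, $\|F'\|_F\le\|F\|_F$.

Let $\Pi$ project onto the eigenspaces of $\rho'$ with eigenvalue above $4m$. By (4), $\|\rho'^{\,\Gamma}\|\le2m$, so $\Pi F'\Pi\succeq\frac12\Pi\rho'\succeq0$. It follows that
$$\|\Pi\rho'\|_F\le2\|F\|_F,\qquad\operatorname{tr}(\Pi\rho')\le\frac{\|\Pi\rho'\|_F^2}{4m}\le4\theta m^2.$$

Now project the third index of $T'$ onto the eigenspaces of $G'_3$ with eigenvalue at most $4m$, and call the result $T''$. Then $\rho''=\rho'-\Pi\rho'$, and
$$G''_1,G''_2,G''_3\preceq4mI,\qquad\|F''\|_F\le5\|F\|_F,\qquad\|T''\|_F^2\ge(1-\sqrt{2\theta}-8\theta)m^2\ge\frac{m^2}2.$$

Apply Lemma 8 to $T''/\sqrt{4m}$. For this tensor, $M\ge m/8$. By (3), $\gamma\ge M/k\ge m/(8k)$. Also
$$\eta^2=\frac{\|F''\|_F^2}{16m^2M}\le50\,\theta.$$
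Therefore $50\,\theta\ge96^{-2}\big(m/(8k)\big)^{24}$, which proves the lower bound.

**Upper bound on the noise.** If $k\ge m^2$, use the tensor product. Otherwise let $d=\lceil\lfloor k/m\rfloor/2\rceil$, so that $k/(4m)\le d\le m$. Split the $m$ coordinates into blocks of sizes $d_s\in[d,2d-1]$, and let $x^{(s)},y^{(s)}$ be the corresponding parts of $x,y$. Define
$$f(x,y)=\bigoplus_s\sqrt{m/d_s}\;x^{(s)}\otimes y^{(s)}.$$
This uses $\sum_sd_s^2\le(2d-1)m\le k$ outputs. Retrieval multiplies $y^{(s)}$ by $(m/d_s)\|x^{(s)}\|^2$. By (2), this factor has mean squared distance at most $2/d$ from $1$. The same holds for $\hat x$, so $\varepsilon(f)\le4/d\le16m/k$. $\blacksquare$

### 5.3 Proofs of the Corollaries

*Corollary 3.* By Theorem 1, there is an $m_0$ such that every exact binding with $m\ge m_0$ has $k\ge m^{1.15}$. If the two children of a node have different dimensions, restrict the larger to a subspace of the smaller dimension, which preserves exactness. By induction, a node of height $t$ has dimension at least $m^{1.15^t}$. The root has height $\log_2n$, and $1.15>2^{1/5}$. $\blacksquare$

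*Corollary 4.* Let $f(x,y)=S(x\otimes y)$. For unit $x$ and $y$, the hypothesis gives $\|A(x)^{\mathsf T}A(x)-I\|\le\delta$ and $\|B(y)B(y)^{\mathsf T}-I\|\le\delta$. Thus $k\ge m$ and $\varepsilon(f)\le2\delta^2$. The case $m=1$ is trivial. For $m\ge2$, Theorem 2 gives $2\delta^2+2/m\ge c(m/k)^{24}$, and the claim follows. $\blacksquare$

## 6 Conclusion

A bilinear binding cannot be both exact and of near-linear dimension, and reducing its retrieval noise requires a polynomial expansion. The optimal exponents remain undetermined. For exact binding the exponent lies between $7/6$ and $2$, and we have not tried to optimise the exponent $24$ in Theorem 2. The case of arbitrary bilinear decoders also remains open. By [8], a lower bound $m^{1+\Omega(1)}$ there would resolve a major question in arithmetic circuit complexity.
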